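\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Eh}{\widehat{\mathcal{E}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\w}{\mathsf{w}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rexc}{R^{\mathrm{exc}}}
\newcommand{\Rgen}{R^{\mathrm{gen}}}
\newcommand{\Rloo}{R^{\mathrm{loo}}}
\newcommand{\Rseq}{R^{\mathrm{seq}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Minimax Asymptotics for Learning with Discrete Losses}
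\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difficulty of learning with a discrete loss is usually described by upper
and lower bounds, and the gap between them depends on the loss and on the
number of labels.

This paper determines the minimax error up to a factor $1+o(1)$, for every
finite loss matrix and every hypothesis class of finite Natarajan dimension.
The minimax generalization gap, leave-one-out regret and random-order online
regret all equal $(\W+o(1))/\sqrt n$, where $\W$ is the largest Gaussian width
of a set of hypotheses that are simultaneously Bayes optimal. The minimax
excess risk equals $(\V+o(1))/\sqrt n$, where $\V\le\W$ is the value of a
Gaussian decision problem on the same sets.

The main tool is an analysis of empirical risk minimization on a subsample of
about $nt^2$ examples, with $t$ uniform on $[0,1]$. As a consequence, the
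optimal dependence on the labels is identified for all losses and evaluated for
common multilabel and ranking measures.
\end{abstract}

\section{Introduction}

Multiclass, multilabel and ranking problems are each specified by a finite
matrix of losses, often of exponential size. Nowak-Vila, Bach and Rudi
\cite{nbr} showed that for many such losses a least-squares method has an error
bound that is polynomial in the number of labels. They asked how well such
bounds reflect the true difficulty of learning, and noted that an answer needs
a minimax theory in both the sample size and the size of the output space
\cite[Remark 3.3]{nbr}. Two questions arise:
{\em
\begin{itemize}
\item[(1)] what is the smallest error that can be guaranteed, as a function of
the loss, of the class of predictors to compete with, and of the sample size?
\item[(2)] does one method attain it for all losses?
\end{itemize}}

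Three lines of work give partial answers.
(a) Combinatorial dimensions give the order of the error for the 0-1 loss and
its relatives \cite{natarajan,bchl,cohen,trauger}. For a general loss, the
resulting upper and lower bounds differ by factors that depend on the loss.
(b) Exact results exist for binary labels, where minimax regret is a Rademacher
average \cite{cover,cb97,dky}. The exact asymptotic excess risk is also known
for the class of all binary functions on $d$ points \cite{kp}. These arguments
use the symmetry between the two labels.
(c) For general losses, a tie between optimal decisions gives a Gaussian lower
bound on regret \cite{aabr}. This bound comes without a matching upper bound.

The contributions are as follows.
\begin{itemize}
\item[--] For every finite loss and every class of finite Natarajan dimension,
four minimax errors multiplied by $\sqrt n$ converge, and the limits are
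identified. Three of them equal one Gaussian width (Sec.~\ref{sec:limits}).
\item[--] Empirical risk minimization on a subsample of suitable random size
attains a local Gaussian width with leading constant one. The remainder is
explicit and polylogarithmic in the number of outputs
(Sec.~\ref{sec:estimator}).
\item[--] In the worst case over classes of dimension $d$, all four errors are
asymptotically of order $\w(L)\sqrt{d/n}$, with universal constants. The number
$\w(L)$ depends only on the loss, and is computed or bounded for six losses
(Sec.~\ref{sec:losses}).
\end{itemize}

\section{Background}\label{sec:background}

Let $\Y$ be a finite label space, $\Z$ a finite output space and
$L:\Z\times\Y\to[0,1]$ a loss. The input space $\X$ is taken to be countable,
to avoid questions of measurability. For a distribution $P$ on $\X\times\Y$ and
a sample $S=(x_i,y_i)_{i\le n}$, the risk and the empirical risk of
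$f:\X\to\Z$ are
\[
\Er_P(f)=\E_P L(f(X),Y),\qquad \Eh_S(f)=\frac1n\sum_{i=1}^nL(f(x_i),y_i).
\]
The learner competes with a class $\Hc\subseteq\Z^\X$. It may be randomized,
and its predictor need not belong to $\Hc$. Expectations include its
randomization.

Two assumptions hold throughout. First, the \emph{Natarajan dimension} $d_N$ of
$\Hc$ is finite. This is the largest number of inputs on which the restriction
of $\Hc$ contains a product of two-element sets. If each output is the unique
optimum for some label distribution, the usual no-free-lunch argument shows
that only such classes are learnable. Second, at least one value $h(x)$ is an
optimal output for some label distribution. This only excludes classes that are
suboptimal at every input, whatever the data.

\subsection{Minimax criteria}

\textbf{Independent examples.} For $S\sim P^n$, the minimax \emph{excess risk}
and \emph{generalization gap} are
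\[
\Rexc_n=\inf_{\hat f}\sup_P\Big\{\E\,\Er_P(\hat f_S)-\inf_{h\in\Hc}\Er_P(h)\Big\},
\qquad
\Rgen_n=\inf_{\hat f}\sup_P\E\Big[\Er_P(\hat f_S)-\min_{h\in\Hc}\Eh_S(h)\Big].
\]
The second is the smallest term that can be added to the best training error to
bound the test error in expectation.

\textbf{Arbitrary examples.} Write $S^{-i}$ for $S$ without its $i$-th example.
The minimax \emph{leave-one-out regret}, also called the agnostic transductive
error \cite{dky}, is
\[
\Rloo_n=\inf_{\hat f}\sup_S\Big\{\frac1n\sum_{i=1}^n
\E L(\hat f_{S^{-i}}(x_i),y_i)-\min_{h\in\Hc}\Eh_S(h)\Big\}.
\]
In the \emph{random-order} model \cite{garber}, the examples of $S$ arrive in a
uniformly random order. The learner knows $n$. In each round it sees an input,
predicts, and then sees the label. Its regret is its expected average loss
minus $\min_h\Eh_S(h)$, and $\Rseq_n$ is the minimax value over all $S$.

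The four quantities are ordered:
\begin{equation}\label{eq:chain}
0\le\Rexc_n\le\Rgen_n\le\Rloo_n\le\Rseq_n .
\end{equation}
The first inequality follows from the second standing assumption, and the next
from $\E\min_h\Eh_S(h)\le\inf_h\Er_P(h)$. For the third, the leave-one-out loss
on an i.i.d.\ sample has the same mean as the risk of the learner trained on
$n-1$ examples. For the last, shuffle $S^{-i}$ and give an online learner a
prefix whose length is uniform in $\{0,\dots,n-1\}$, followed by $x_i$.

\textbf{Position of this work.} In \cite{nbr} the prior assumption is that a
conditional mean lies in a reproducing kernel Hilbert space. The bound is
proportional to $\mathsf A\,n^{-1/4}$, with
$\mathsf A=\sqrt r\max_z\|F_z\|_2\max_y\|U_y\|_\infty$ for a decomposition
$L(z,y)=\ip{F_z}{U_y}+c$ in $\R^r$. Here the prior knowledge is a hypothesis
class and the data distribution is unrestricted. The rates in the two settings
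are therefore not comparable. What is shared is the question of how the loss
enters, and in the present setting it has an exact answer.

\section{Main Results}

Theorem~\ref{th:main} gives the limits of the four minimax errors.
Theorem~\ref{th:estimator} analyses the estimator behind the upper bound, and
Theorem~\ref{th:losses} separates the effect of the loss from that of the
class. The letter $C$ denotes universal constants.

\subsection{The minimax constants}\label{sec:limits}

Let $\X_0\subseteq\X$ be finite and let $P$ be a distribution on
$\Omega=\X_0\times\Y$. A predictor $f$ has a loss vector
$\ell_f\in[0,1]^\Omega$, given by $\ell_f(x,y)=L(f(x),y)$. Let $\F_P$ be the set
of Bayes predictors, that is, the minimizers of $\Er_P$ over all of
$\Z^{\X_0}$. Let $\Hc_P$ consist of the hypotheses whose restriction to $\X_0$
lies in $\F_P$. Call $P$ \emph{admissible} if $\Hc_P\ne\emptyset$. Finally, let
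$G_P\in\R^\Omega$ have independent coordinates
$G_P(\omega)\sim N(0,P(\omega))$. Define
\begin{align}
\W(\Hc,L)&=\sup_P\ \E\max_{h\in\Hc_P}\ip{G_P}{\ell_h},\label{eq:W}\\
\V(\Hc,L)&=\sup_{P,\theta}\ \E\Big[\min_{f\in\F_P}
\big\langle\E[\theta\mid\theta+G_P],\ell_f\big\rangle
-\min_{h\in\Hc_P}\ip{\theta}{\ell_h}\Big].\label{eq:V}
\end{align}
Both suprema run over all finite $\X_0$ and all admissible $P$. In
\eqref{eq:V}, $\theta$ is any bounded random vector in $\R^\Omega$ that is
independent of $G_P$ and satisfies $\theta(\omega)\ge0$ whenever $P(\omega)=0$.
The expectation in \eqref{eq:V} is the smallest mean regret of a player who
observes $\theta+G_P$, picks $f\in\F_P$ and pays $\ip{\theta}{\ell_f}$.

\begin{theorem}[Exact asymptotics]\label{th:main}
For every finite loss $L$ and every class $\Hc$ satisfying the two standing
assumptions, $0\le\V\le\W<\infty$ and
\[
\lim_{n\to\infty}\sqrt n\,\Rgen_n=\lim_{n\to\infty}\sqrt n\,\Rloo_n
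=\lim_{n\to\infty}\sqrt n\,\Rseq_n=\W(\Hc,L),
\qquad
\lim_{n\to\infty}\sqrt n\,\Rexc_n=\V(\Hc,L).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. The theorem shows that, to first
order, a sample chosen by an adversary and then shuffled is no harder than an
i.i.d.\ sample. It also shows that only ties \emph{at the Bayes risk} matter. A
tie between hypotheses that can all be improved upon costs nothing. For this
reason $\W$ can be much smaller than the Gaussian complexity of the loss class.

\begin{example}[F-score]
Let $\Y=\Z$ be the subsets of $[m]$ and $L=1-\mathrm F$, where
$\mathrm F(z,y)=2|z\cap y|/(|z|+|y|)$ and $\mathrm F(\emptyset,\emptyset)=1$.
For distinct singletons $z,z'$,
\[
\mathrm F(z\cup z',y)-\frac{\mathrm F(z,y)+\mathrm F(z',y)}2
=\frac{|y\cap(z\cup z')|\,|y|}{(1+|y|)(2+|y|)} .
\]
So $z$ and $z'$ are both optimal only if the label almost surely misses both,
and then they have the same loss. Hence $\W=\V=0$ whenever every hypothesis
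predicts a single label at each input.
\end{example}

\subsection{An optimal estimator}\label{sec:estimator}

Empirical risk minimization (ERM) on all available examples does not suffice.
On a balanced binary sample the leave-one-out majority vote is always wrong,
so its regret is $1/2$. The remedy is to discard a random share of the data.

Fix any ERM rule for $\Hc$ that depends only on the multiset of examples it
receives. Put
\[
\tau=\tfrac18n^{-1/12},\qquad s=\sin2\tau,\qquad
\rho(t)=\min\big\{t,\ (s+(1-s)t)^2\big\},
\]
so that $\rho(t)\to t^2$ as $n\to\infty$. The \emph{subsampled ERM} draws $n$
independent uniform numbers in $[0,1]$, sorts them as $t_1<\dots<t_n$, and
attaches the stamp $t_k$ to the $k$-th example to arrive. In round $k$ it
predicts with the ERM of the examples whose stamp is below $\rho(t_k)$. These
are roughly the first $k^2/n$ examples. The batch version draws one uniform $t$
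and keeps each training example with probability $\rho(t)$.

For a sample $S$, let $G_S(h)=n^{-1/2}\sum_ig_iL(h(x_i),y_i)$, where the $g_i$
are independent standard normal variables. Define
\[
\Delta(h)=\sqrt n\,\big(\Eh_S(h)-\min_{\Hc}\Eh_S\big),\qquad
\Psi_S(\lambda)=\E\max_{h\in\Hc}\big[G_S(h)-\lambda\Delta(h)\big].
\]

\begin{theorem}[Regret of subsampled ERM]\label{th:estimator}
Suppose that $\Hc$ has at most $e^D$ distinct loss vectors on $S$, where
$D\ge1$. Then the random-order regret of subsampled ERM on $S$ is at most
\[
\frac{\Psi_S(\tau)}{\sqrt n}+C\,\frac{D^{2/3}}{n^{7/12}} .
\]
\end{theorem}

\begin{proof}
Write $\ell_h(i)=L(h(x_i),y_i)$. The function $\Psi_S$ is nonincreasing, and
$0\le\Psi_S\le\sqrt{2D}$ on $[0,\infty)$.

\emph{A fixed sampling rate.} Let $\rho=\sin^2\varphi$ with
$\varphi\in(0,\pi/2)$. Let $b_1,\dots,b_n$ be independent Bernoulli$(\rho)$
variables, and let $\hat h$ be the ERM of the examples with $b_i=1$. Put
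\[
r(\rho)=\sqrt n\,\Big(\frac1n\sum_i\E[\ell_{\hat h}(i)\mid b_i=0]-\min_\Hc\Eh_S\Big).
\]
Since the order is random, the stamps of the examples are independent and
uniform. So the regret multiplied by $\sqrt n$ equals $\int_0^1r(\rho(t))\,dt$.

Set $\varepsilon_i=(\rho-b_i)/(\sin\varphi\cos\varphi)$ and
$\zeta(h)=n^{-1/2}\sum_i\varepsilon_i\ell_h(i)$. The $\varepsilon_i$ have mean
$0$, variance $1$ and third absolute moment at most
$1/(\sin\varphi\cos\varphi)$. Moreover
\[
\frac{b_i}{\rho}=1-\varepsilon_i\cot\varphi,\qquad
\frac{1-b_i}{1-\rho}=1+\varepsilon_i\tan\varphi .
\]
The first identity shows that $\hat h$ maximizes
$\cos\varphi\,\zeta-\sin\varphi\,\Delta$. The second shows that
\begin{equation}\label{eq:test}
r(\rho)\cos\varphi=\E\big[\sin\varphi\,\zeta(\hat h)+\cos\varphi\,\Delta(\hat h)\big].
\end{equation}
Thus training and testing measure the pair $(\zeta,\Delta)$ in orthogonal
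directions.

\emph{Rotation.} For every hypothesis,
\[
\cos(\varphi-\tau)\zeta-\sin(\varphi-\tau)\Delta
=\cos\tau\,(\cos\varphi\,\zeta-\sin\varphi\,\Delta)
+\sin\tau\,(\sin\varphi\,\zeta+\cos\varphi\,\Delta).
\]
Evaluate this at $\hat h$, bound the left side by its maximum over $\Hc$, and
take expectations. Two expected maxima appear. In both, replace $\zeta$ by
$G_S$ using Lemma~\ref{lem:lindeberg}. With
$\Lambda(\alpha)=\E\max_h[\cos\alpha\,G_S(h)-\sin\alpha\,\Delta(h)]$, this
gives, for $\varphi\ge\tau$,
\begin{equation}\label{eq:rotation}
\sin\tau\cos\varphi\ r(\sin^2\varphi)\le\Lambda(\varphi-\tau)-\cos\tau\,\Lambda(\varphi)
+4\Big(\frac{D^2}{\sqrt n\sin\varphi\cos\varphi}\Big)^{1/3}.
\end{equation}

\emph{Integration.} The function
$\Lambda(\alpha)=\cos\alpha\,\Psi_S(\tan\alpha)$ is nonnegative and
nonincreasing on $[0,\pi/2)$, and $\Lambda(\tau)\le\Psi_S(\tau)$. Over
$[2\tau,\pi/2)$, the integral of $\Lambda(\varphi-\tau)-\Lambda(\varphi)$ is
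therefore at most $\tau\Psi_S(\tau)$. The integral of
$(1-\cos\tau)\Lambda(\varphi)$ is at most $\tau^2\Psi_S(\tau)$, and the last
term of \eqref{eq:rotation} integrates to at most $CD^{2/3}n^{-1/6}$. Let
$a(t)=s+(1-s)t$ and substitute $a(t)=\sin\varphi$. Then
\[
\int_0^1r(a(t)^2)\,dt\le
\frac{\tau(1+\tau)\Psi_S(\tau)+CD^{2/3}n^{-1/6}}{(1-s)\sin\tau}
\le\Psi_S(\tau)+CD^{2/3}n^{-1/12}.
\]

\emph{The first rounds.} Since $a(t)^2-t=(1-t)(s^2-(1-s)^2t)$, the rates
$\rho(t)$ and $a(t)^2$ differ only for $t<t_0=s^2/(1-s)^2\le1/9$. There, both
lie in $[t,t_0]$. Symmetrization and Massart's finite class lemma give
$\E\max_h|\zeta(h)|\le4\sqrt D$. Comparing $\hat h$ with a hypothesis that has
$\Delta=0$ gives $\Delta(\hat h)\le2\cot\varphi\max_h|\zeta(h)|$. By
\eqref{eq:test}, $|r(\rho)|\le8\sqrt{D/(\rho(1-\rho))}$. Replacing $a(t)^2$ by
$\rho(t)$ thus changes the integral by at most
$C\int_0^{t_0}\sqrt{D/t}\,dt\le C\tau\sqrt D$, which the remainder absorbs.
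\end{proof}

By Lemma~\ref{lem:vc}(a) one can take $D=1+d_N\log(n|\Z|^2)$. This is
polynomial in the number of labels for subsets and for permutations. For some
losses the theorem already gives the minimax value at finite $n$. Call $L$
\emph{symmetric} if each label $y$ has a partner $\bar y$ such that
$L(z,y)+L(z,\bar y)$ does not depend on $z$. The Hamming loss and pairwise
disagreement are symmetric, with $\bar y$ the complement of $y$.

\begin{corollary}[Symmetric losses]\label{cor:symmetric}
Let $\mathfrak R_n=\sup_S\E\max_h\frac1n\sum_i\sigma_iL(h(x_i),y_i)$, with
independent uniform signs $\sigma_i$. If $L$ is symmetric then, for all $n$,
\[
\mathfrak R_n\le\Rloo_n\le\Rseq_n\le\mathfrak R_n
+C\big(1+d_N\log(n|\Z|)\big)^{2/3}n^{-7/12}.
\]
\end{corollary}

\begin{proof}
For the upper bound use $\Psi_S(\tau)\le\Psi_S(0)$ and
Lemma~\ref{lem:lindeberg}. For the lower bound keep $y_i$ when $\sigma_i=-1$,
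and replace it by $\bar y_i$ otherwise. The loss of $z$ on example $i$ becomes
$c_i-\sigma_i(L(z,y_i)-c_i)$, where $2c_i=L(z,y_i)+L(z,\bar y_i)$. A learner
that does not see this label pays $c_i$ on average. The expected regret is
therefore the Rademacher average of $S$.
\end{proof}

For a general loss, $\Psi_S(\tau)$ measures ties at the best risk in $\Hc$,
which may exceed the Bayes risk. One more step removes these ties. Let
$\Hc^{(M)}$ be the class of predictors $x\mapsto\psi(h_1(x),\dots,h_M(x))$ with
$h_j\in\Hc$ and $\psi:\Z^M\to\Z$. Run subsampled ERM over $\Hc^{(M)}$ with
probability $n^{-1/4}$, and over $\Hc$ otherwise. Appendix~\ref{app:width}
shows that the asymptotic constant of this mixture can be made arbitrarily
close to $\W$ by taking $M$ large.

\subsection{Constants for multilabel and ranking losses}\label{sec:losses}

The bound of \cite{nbr} is a product of a term for the loss, a term for the
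model and a rate. The minimax constants factor in the same way. For a
distribution $p$ on $\Y$, let $\Z_p$ be the set of optimal outputs, and define
\[
\w(L)=\sup_p\ \E\max_{z\in\Z_p}\sum_{y}\sqrt{p(y)}\,g_y\,L(z,y),
\]
with independent standard normal $g_y$. The \emph{partition dimension} of $\Hc$
is the largest $d$ for which there are distinct inputs $x_1,\dots,x_d$ and sets
$B_i\subseteq\Z$ such that $(\mathbf 1\{h(x_i)\in B_i\})_{i\le d}$ takes all
$2^d$ values. It lies between $d_N$ and $Cd_N\log|\Z|$ \cite{bchl}.

\begin{theorem}[Dependence on the loss]\label{th:losses}
Let $L$ be a finite loss.
\begin{enumerate}
\item If $\Hc$ has partition dimension $d$, then $\V\le\W\le C\,\w(L)\sqrt d$.
\item If $|\X|=d$ and $\Hc=\Z^\X$, then $\W=\w(L)\sqrt d$ and
$\V\ge0.3\,\w(L)\sqrt d$.
\item If $L(z,y)=\ip{F_z}{U_y}+c$ in a Hilbert space, then
$\w(L)\le\max_z\|F_z\|\max_y\|U_y\|$. In particular $\w(L)\le\mathsf A$. The
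values in Table~\ref{tab} hold.
\end{enumerate}
\end{theorem}

\begin{table}[t]
\centering
\begin{tabular}{@{}lll@{}}\toprule
Measure & $\mathsf A$ in \cite{nbr} & $\w(L)$\\\midrule
0-1 & $2^{m/2}$ & $\max_{j\le2^m}e_j/\sqrt j$, equal to
$e_5/\sqrt5\approx0.5201$ for $m\ge3$\\\addlinespace
Block 0-1 & $\sqrt b$ & $\max_{j\le b}e_j/\sqrt j$\\\addlinespace
Hamming & $1/2$ & $1/\sqrt{2\pi}$\\\addlinespace
F-score & $\sqrt2\,m$ & between $1/\sqrt{2\pi}$ and $1$\\\addlinespace
Prec@$k$ & $\sqrt{m/k}$ & between $\frac12e_{\lfloor m/k\rfloor}$ and
$\sqrt{\frac12\log(m/k)}$\\\addlinespace
Pairwise disagreement & $m/4$ & $\sqrt{m/(4\pi)}$\\\bottomrule
\end{tabular}
\caption{The constant $\w(L)$ for $m$ labels or $b$ blocks. Here $e_j$ is the
expected maximum of $j$ independent standard normal variables. The ratio of the
two bounds for Prec@$k$ tends to one as $m/k\to\infty$.}\label{tab}
\end{table}

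The proof is in Appendix~\ref{app:losses}. By parts 1 and 2, the largest
limiting constant among classes of partition dimension $d$ lies between
$0.3\,\w(L)\sqrt d$ and $C\,\w(L)\sqrt d$, for all four criteria. No logarithm
of $|\Z|$ is lost. For the 0-1 loss on a single input, the hardest label
distribution has exactly five tied labels, however many more are available.

\begin{remark}[Scope]
Theorem~\ref{th:main} fixes $L$ and $\Hc$ and lets $n$ grow. Its proof uses
compactness and does not say how large $n$ must be. The finite-sample
statements are Theorem~\ref{th:estimator} and Corollary~\ref{cor:symmetric}.
Also, $\V$ is given by a variational formula, and no closed form is claimed.
\end{remark}

\section{Computational Considerations}

\textbf{Training.} The batch version of subsampled ERM makes one call to an ERM
routine, with no weights and no artificial labels. The law of the subsample
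depends only on $n$. The additional step over $\Hc^{(M)}$ can be expensive, and
no efficiency is claimed for it. It is not needed for symmetric losses, or when
$\Hc=\Z^\X$.

\textbf{Evaluation.} When $\X$ is finite and $\Hc=\Z^\X$, ERM predicts a
minimizer of $\sum_{i:x_i=x}L(z,y_i)$. This is the least-squares estimator of
\cite{ciliberto,nbr} with the kernel $\mathbf 1\{x=x'\}$. In that case,
subsampling makes the least-squares estimator attain $\W$ for every loss, with
one inference step per prediction.

\section{Related Works \& Discussion}

\textbf{Orders of magnitude.} For the multiclass 0-1 loss, the Natarajan
dimension controls the leading term of the agnostic sample complexity up to
logarithms \cite{cohen}. A family of $\{0,1\}$-valued losses is treated in
\cite{trauger}, with a gap logarithmic in the number of outputs. For bounded
losses, \cite{gao} finds the order of the worst leave-one-out regret among
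classes of a given cardinality. These results hold at finite $n$, but do not
identify the constant of a given class and loss. That an extra output can
remove the $n^{-1/2}$ term was shown for abstention in \cite{bz}, which is an
instance of $\W=0$.

\textbf{Exact values.} For binary labels, the identity between minimax regret
and a Rademacher average goes back to \cite{cover,cb97}. Leave-one-out versions
appear in \cite{dky,zou}, and \cite{zou} also obtains its bound by integrating
between two endpoints. Corollary~\ref{cor:symmetric} extends the identity, up
to a lower-order term, to symmetric losses. For the binary 0-1 loss and all
functions on $d$ points, \cite{kp} obtains the excess risk constant
$0.16997\ldots\sqrt d$, which by Theorem~\ref{th:main} is $\V$ in that case.

\textbf{Sources of the arguments.} The lower bound by $\W$ is the tie argument
of \cite{aabr}. The new part is the matching upper bound. The analysis of
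$\Rexc_n$ on a finite input space follows Le Cam's method of limit experiments
\cite{lecam}, which was applied to treatment choice in \cite{hirano}. Here it
is made uniform over the simplex, including its boundary, and extended to
infinite classes. Subsampling is a classical way to smooth unstable decisions
\cite{breiman,buhlmann}, and bagging has the optimal order in realizable binary
learning \cite{larsen}. The two weightings in \eqref{eq:test} resemble Gaussian
data fission \cite{leiner}, and Lemma~\ref{lem:lindeberg} is the smooth-maximum
argument of \cite{chatterjee}. The sampling law $t^2$ and its exact optimality
appear to be new.

\begin{thebibliography}{99}\small
\bibitem{nbr} A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with
discrete losses. \emph{AISTATS}, 2019. arXiv:1810.06839.
\bibitem{natarajan} B. K. Natarajan. On learning sets and functions.
\emph{Machine Learning}, 4, 1989.
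\bibitem{bchl} S. Ben-David, N. Cesa-Bianchi, D. Haussler, P. M. Long.
Characterizations of learnability for classes of $\{0,\dots,n\}$-valued
functions. \emph{J. Comput. System Sci.}, 50, 1995.
\bibitem{cohen} A. Cohen, L. Erez, S. Hanneke, T. Koren, Y. Mansour, S. Moran,
Q. Zhang. Sample complexity of agnostic multiclass classification: Natarajan
dimension strikes back. arXiv:2511.12659, 2025.
\bibitem{trauger} J. Trauger, T. Trauger, A. Tewari. Characterizing the
multiclass learnability of forgiving 0-1 loss functions. arXiv:2510.08382, 2025.
\bibitem{cover} T. M. Cover. Behavior of sequential predictors of binary
sequences. \emph{Fourth Prague Conference on Information Theory}, 1965.
\bibitem{cb97} N. Cesa-Bianchi, Y. Freund, D. Haussler, D. P. Helmbold,
R. E. Schapire, M. K. Warmuth. How to use expert advice. \emph{J. ACM}, 44, 1997.
\bibitem{dky} S. Dughmi, Y. Kalayci, G. York. Is transductive learning
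equivalent to PAC learning? \emph{ALT}, 2025.
\bibitem{kp} A. Kontorovich, I. Pinelis. Exact lower bounds for the agnostic
probably-approximately-correct (PAC) machine learning model.
\emph{Ann. Statist.}, 47, 2019.
\bibitem{aabr} J. Abernethy, A. Agarwal, P. L. Bartlett, A. Rakhlin. A
stochastic view of optimal regret through minimax duality. \emph{COLT}, 2009.
\bibitem{garber} D. Garber, G. Korcia, K. Y. Levy. Online convex optimization
in the random order model. \emph{ICML}, 2020.
\bibitem{ciliberto} C. Ciliberto, L. Rosasco, A. Rudi. A consistent
regularization approach for structured prediction. \emph{NIPS}, 2016.
\bibitem{gao} P. Gao, J. Qian. A minimax optimal leave one out bound for
bounded losses. arXiv:2611.31972, 2026.
\bibitem{bz} O. Bousquet, N. Zhivotovskiy. Fast classification rates without
standard margin assumptions. \emph{Information and Inference}, 10, 2021.
\bibitem{zou} L.-Y. Zou. The optimal sample complexity of agnostic PAC learning
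for partial concept classes. arXiv:2611.27946, 2026.
\bibitem{lecam} L. Le Cam. \emph{Asymptotic Methods in Statistical Decision
Theory}. Springer, 1986.
\bibitem{hirano} K. Hirano, J. R. Porter. Asymptotics for statistical treatment
rules. \emph{Econometrica}, 77, 2009.
\bibitem{breiman} L. Breiman. Bagging predictors. \emph{Machine Learning}, 24,
1996.
\bibitem{buhlmann} P. B\"uhlmann, B. Yu. Analyzing bagging.
\emph{Ann. Statist.}, 30, 2002.
\bibitem{larsen} K. G. Larsen. Bagging is an optimal PAC learner. \emph{COLT},
2023.
\bibitem{leiner} J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission:
splitting a single data point. arXiv:2112.11079, 2021.
\bibitem{chatterjee} S. Chatterjee. A simple invariance theorem.
arXiv:math/0508213, 2005.
\bibitem{vw} A. W. van der Vaart, J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{harter} H. L. Harter. Expected values of normal order statistics.
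\emph{Biometrika}, 48, 1961.
\end{thebibliography}

\newpage
\appendix
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proof of the exact asymptotics}\label{app:main}

Sec.~\ref{app:pre} collects classical tools. Sec.~\ref{app:width} proves that
three of the limits equal $\W$, and Sec.~\ref{app:excess} treats the excess
risk. The inequalities $0\le\V\le\W$ then follow from \eqref{eq:chain}.
Finiteness of $\W$ is shown in Sec.~\ref{app:factor}.

\subsection{Prerequisites}\label{app:pre}

For inputs $x_1,\dots,x_n$, let $\operatorname{dist}(h,h')$ be the fraction of
them on which $h$ and $h'$ differ.

\begin{lemma}[Classical]\label{lem:vc}
There is a constant $C_\Hc$, depending only on $d_N$ and $|\Z|$, such that the
following hold for all $x_1,\dots,x_n$ and $u\in(0,1]$.
\begin{enumerate}
\item[(a)] $\Hc$ has at most $(n|\Z|^2)^{d_N}$ restrictions to these inputs.
\item[(b)] Every $u$-separated subset of $\Hc$ has at most $(2/u)^{C_\Hc}$
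elements.
\item[(c)] For any functions $\lambda_i:\Z\to[0,1]$, and independent uniform
signs or standard normal variables $\sigma_i$,
\[
\E\sup_{\operatorname{dist}(h,h')\le u}\frac1{\sqrt n}
\sum_i\sigma_i\big(\lambda_i(h(x_i))-\lambda_i(h'(x_i))\big)\le C_\Hc u^{1/4}.
\]
\end{enumerate}
\end{lemma}

Part (a) is Natarajan's lemma \cite{natarajan}. It implies that the graphs of
the hypotheses form a VC class in $\X\times\Z$, and (b) is the packing bound
for VC classes \cite[Thm.~2.6.4]{vw}. The process in (c) is sub-Gaussian for
the metric $\sqrt{\operatorname{dist}}$. Dudley's integral
\cite[Cor.~2.2.8]{vw} bounds the supremum by a multiple of
$\sqrt{u\log(2/u)}$, hence of $u^{1/4}$.

\begin{lemma}[Gaussian replacement]\label{lem:lindeberg}
Let $\varepsilon\in\R^n$ have independent coordinates with mean $0$, variance
$1$ and $\E|\varepsilon_i|^3\le\kappa$. Let $g$ be standard normal in $\R^n$.
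For $v_1,\dots,v_N\in[0,1]^n$, real $c_1,\dots,c_N$ and
$D\ge\max(1,\log N)$,
\[
\Big|\E\max_j\Big(\frac{\ip{\varepsilon}{v_j}}{\sqrt n}-c_j\Big)
-\E\max_j\Big(\frac{\ip{g}{v_j}}{\sqrt n}-c_j\Big)\Big|
\le2\Big(\frac{\kappa D^2}{\sqrt n}\Big)^{1/3}.
\]
\end{lemma}

\begin{proof}
The function
$\Phi(e)=\beta^{-1}\log\sum_j\exp(\beta(\ip{e}{v_j}/\sqrt n-c_j))$ lies between
the maximum and the maximum plus $D/\beta$. Its third derivative in $e_i$ is
$\beta^2n^{-3/2}$ times the third central moment of a $[0,1]$-valued variable.
Replace the $\varepsilon_i$ by the $g_i$ one at a time. By Taylor's formula and
$\E|g_i|^3<2\le2\kappa$,
\[
|\E\Phi(\varepsilon)-\E\Phi(g)|\le n\cdot\beta^2n^{-3/2}\cdot\frac{3\kappa}6 .
\]
Take $\beta=(D\sqrt n/\kappa)^{1/3}$.
\end{proof}

\subsection{The Gaussian width}\label{app:width}

By \eqref{eq:chain} it suffices to bound $\Rgen_n$ from below and $\Rseq_n$
from above.

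\textbf{Lower bound.} Let $P$ be admissible. No predictor has smaller risk than
the members of $\Hc_P$, so
\[
\sqrt n\,\Rgen_n\ge\E\max_{h\in\Hc_P}\sqrt n\,\big(\Er_P(h)-\Eh_S(h)\big).
\]
There are finitely many loss vectors, and second moments are bounded. By the
central limit theorem the right side tends to
$\E\max_{h\in\Hc_P}[\ip{G_P}{\ell_h}-\Er_P(h)\sum_\omega G_P(\omega)]$. The
subtracted term is centred and is the same for all $h\in\Hc_P$. Taking the
supremum over $P$ gives $\liminf\sqrt n\,\Rgen_n\ge\W$.

\textbf{Upper bound.} Fix $u\in(0,1)$ and $M=\lceil(2/u)^{C_\Hc}\rceil$, and use
the mixture described at the end of Sec.~\ref{sec:estimator}. Let
\[
\Gamma(S)=\min_{\Hc}\Eh_S-\min_{\Hc^{(M)}}\Eh_S\ge0 .
\]
By Lemma~\ref{lem:vc}(a), Theorem~\ref{th:estimator} applies to both classes
with $D=O(\log n)$. So the estimator over $\Hc^{(M)}$ has regret at most
$O(\sqrt{\log n/n})-\Gamma(S)$ against $\Hc$. Uniformly in $S$, the regret of
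the mixture multiplied by $\sqrt n$ is at most
\begin{equation}\label{eq:mixture}
\Psi_S(\tau)-n^{1/4}\,\Gamma(S)+o(1).
\end{equation}
Take any sequence of samples $S_n$, and a subsequence along which
\eqref{eq:mixture} tends to its upper limit. Since
$\Psi_S(\tau)=O(\sqrt{\log n})$, that limit is $-\infty$ unless
$\Gamma(S_n)\to0$. So assume $\Gamma(S_n)\to0$.

Let $\mathcal N_n=\{h:\Eh_{S_n}(h)\le\min_\Hc\Eh_{S_n}+n^{-1/4}\}$ and fix
$h_0\in\mathcal N_n$. Outside $\mathcal N_n$ we have $\tau\Delta\ge n^{1/6}/8$.
Therefore
\[
\Psi_{S_n}(\tau)\le\E\max_{h\in\mathcal N_n}G_{S_n}(h)
+\E\Big(\max_{h\in\Hc}G_{S_n}(h)-G_{S_n}(h_0)-\tfrac18n^{1/6}\Big)_+ .
\]
The last term tends to zero, as it involves polynomially many centred Gaussian
variables of variance at most one. Let $h_1,\dots,h_M$ list a maximal
$u$-separated subset of $\mathcal N_n$, with repetitions if needed. These
hypotheses depend on $n$. By Lemma~\ref{lem:vc}(c),
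\begin{equation}\label{eq:net}
\Psi_{S_n}(\tau)\le\E\max_{j\le M}G_{S_n}(h_j)+C_\Hc u^{1/4}+o(1).
\end{equation}

Call $(h_1(x),\dots,h_M(x))\in\Z^M$ the \emph{pattern} of $x$. Let $Q_n$ be the
empirical law of the pair (pattern, label) on $S_n$. Along a further
subsequence, $Q_n\to Q$. Regard $\Z^M$ as an input space and its $M$
coordinates as predictors. Under $Q_n$, each coordinate has risk at most
$\min_\Hc\Eh_{S_n}+n^{-1/4}$, while every $\psi:\Z^M\to\Z$ has risk at least
$\min_\Hc\Eh_{S_n}-\Gamma(S_n)$. In the limit, every coordinate is Bayes
optimal for $Q$.

Fix one index $n_1$ with
$\operatorname{supp}Q\subseteq\operatorname{supp}Q_{n_1}$. For each pattern
charged by $Q$, choose an input that has this pattern under the hypotheses of
index $n_1$. This carries $Q$ to a finitely supported $P$ on $\X\times\Y$ for
which these $M$ hypotheses lie in $\Hc_P$. The expected maximum in
\eqref{eq:net} is a continuous function of $Q_n$, and its value at $Q$ is at
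most $\E\max_{h\in\Hc_P}\ip{G_P}{\ell_h}\le\W$. Hence
$\limsup\sqrt n\,\Rseq_n\le\W+C_\Hc u^{1/4}$. Let $u\to0$. \qed

\subsection{The excess risk}\label{app:excess}

Write $\V(P,\theta)$ for the expectation in \eqref{eq:V} and $|\cdot|$ for the
$\ell_1$ norm. Note that $|\ip{v}{\ell_f-\ell_{f'}}|\le|v|$ for all $v,f,f'$.
Taking $\theta=0$ shows that $\V\ge0$.

\begin{lemma}[Lower bound]\label{lem:lower}
$\liminf\sqrt n\,\Rexc_n\ge\V$.
\end{lemma}

\begin{proof}
Fix $P$ and $\theta$ as in \eqref{eq:V}. For large $n$ the vector
$\mu=P+\theta/\sqrt n$ is nonnegative, and $|\mu|=1+O(n^{-1/2})$. Given
$\theta$, draw independent counts
$N_\omega\sim\mathrm{Poisson}(n\mu(\omega))$. Listed in random order, they form
an i.i.d.\ sample from $\mu/|\mu|$. Its size is at least
$n'=\lfloor n-n^{2/3}\rfloor$, except with probability $e^{-\Omega(n^{1/3})}$.
Running a nearly minimax learner on $n'$ examples gives a rule $\hat f$, based
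on the counts, with
\[
\sqrt n\,\E\Big[\ip{\mu}{\ell_{\hat f}}-\min_{h\in\Hc}\ip{\mu}{\ell_h}\Big]
\le(1+o(1))\sqrt n\,\Rexc_{n'}+o(1).
\]
Since $\theta$ is bounded, for large $n$ every member of $\F_P$ is better under
$\mu$ than every predictor outside $\F_P$. So we may assume $\hat f\in\F_P$.
The left side is then at least
$\E[\ip{\theta}{\ell_{\hat f}}-\min_{h\in\Hc_P}\ip{\theta}{\ell_h}]$.

Reveal to the rule the coordinates of $\theta$ outside the support of $P$. The
corresponding counts then carry no further information. For $\omega$ in the
support, let $\xi_\omega$ be independent and uniform on $(-\frac12,\frac12)$.
The variable $(N_\omega+\xi_\omega-nP(\omega))/\sqrt n$ determines $N_\omega$.
By the local limit theorem for the Poisson law, it converges in total variation
to $N(\theta(\omega),P(\omega))$, uniformly over bounded $\theta$. So, up to
$o(1)$ in total variation, the rule observes $\theta+G_P$. The payoffs are
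bounded, and hence the last expectation is at least $\V(P,\theta)-o(1)$.
Finally, $n'/n\to1$ and $n'$ takes every large integer value.
\end{proof}

The upper bound is proved in three steps: on small balls of distributions, on
finite input spaces, and in general. In the next two lemmas the input space is
a finite set $\X_0\subseteq\X$ and the class is a nonempty
$\Hc_0\subseteq\Hc$. The constant $\V$ is still that of $\Hc$.

\begin{lemma}[Small balls]\label{lem:local}
Fix $B>0$. Let $r_n(Q)$ be the minimax excess risk against $\Hc_0$, with $n$
examples, over the distributions $P'$ on $\Omega=\X_0\times\Y$ such that
$|P'-Q|\le B/\sqrt n$. Then $\limsup_n\sup_Q\sqrt n\,r_n(Q)\le\V$, where $Q$
ranges over distributions on $\Omega$.
\end{lemma}

\begin{proof}
Take any sequence $Q_n$. The randomized rules form a compact convex set of
finite dimension. The excess risk is affine in the rule and continuous in $P'$.
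By the minimax theorem, $r_n(Q_n)$ is the Bayes excess risk for some random
distribution $Q_n+v_n/\sqrt n$ with $|v_n|\le B$. Put
\[
a_n(f)=\sqrt n\,\big(\ip{Q_n}{\ell_f}-\min_{f'\in\Z^{\X_0}}\ip{Q_n}{\ell_{f'}}\big).
\]
Every subsequence has a further subsequence along which $Q_n\to P$,
$v_n\to v$ in law, $a_n(f)\to a(f)\in[0,\infty]$ for all $f$, and
$\sqrt n\,Q_n(\omega)\to\beta_\omega\in[0,\infty]$ for all $\omega$. The set
$\F'=\{f:a(f)<\infty\}$ is nonempty and contained in $\F_P$. If it contains no
member of $\Hc_0$, a constant rule with value in $\F'$ shows that
$\sqrt n\,r_n(Q_n)\to-\infty$. So assume that it contains one. In particular
$P$ is admissible.

Let $\widehat P_n$ be the empirical distribution of the sample and $g$ an
independent standard normal variable. Put
$\Xi_n=\sqrt n(\widehat P_n-Q_n)+gP$. The multinomial covariance tends to
$\operatorname{diag}(P)-PP^\top$ uniformly over the ball. By the central limit
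theorem, $(v_n,\Xi_n)\to(v,v+G_P)$ in law, with $G_P$ independent of $v$. Apply
to $\Xi_n$ a continuous map into the distributions on $\F'$, and pass to the
limit. Such maps are dense among the measurable ones, in $L^1$ of the law of
$v+G_P$. Therefore the upper limit of $\sqrt n\,r_n(Q_n)$ is at most
\[
J=\E\Big[\min_{f\in\F_P}\big(a(f)+\ip{\E[v\mid v+G_P]}{\ell_f}\big)
-\min_{h\in\Hc_P}\big(a(h)+\ip{v}{\ell_h}\big)\Big].
\]
Here enlarging the set of competitors to $\Hc_P$ has only increased the bound.

Let $c_n=\sqrt n(Q_n-P)$, except that $c_n(\omega)=\beta_\omega$ when
$P(\omega)=0$ and $\beta_\omega<\infty$. Almost surely $|v|\le B$ and
$v(\omega)\ge-\beta_\omega$. So for large $n$ the vector $\theta_n=c_n+v$ is
allowed in \eqref{eq:V}. On $\F_P$, the quantity $\ip{c_n}{\ell_f}$ equals
$a_n(f)+o(1)$ plus a term that does not depend on $f$. Hence
$J=\lim_n\V(P,\theta_n)\le\V$.
\end{proof}

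\begin{lemma}[Finite input spaces]\label{lem:finite}
The minimax excess risk against $\Hc_0$ over all distributions on
$\X_0\times\Y$ is at most $(\V+o(1))/\sqrt n$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and $B>0$. Let $Q$ be the empirical distribution of the
first $\lceil\delta n\rceil$ examples. On the other $n'$ examples, run a
minimax rule for the ball of radius $B/\sqrt{n'}$ around $Q$. If its output has
$Q$-risk more than $B/\sqrt{n'}$ above the Bayes risk of $Q$, replace it by a
Bayes predictor for $Q$. This replacement does not increase the risk anywhere
in the ball.

If the true distribution $P$ is in the ball, the conditional excess risk is at
most $(\V+o(1))/\sqrt{n'}$, by Lemma~\ref{lem:local}. Otherwise it is at most
\[
\frac{B}{\sqrt{n'}}+|P-Q|\le\frac{2\sqrt{n'}}{B}\,|P-Q|^2 .
\]
Since $\E|P-Q|^2\le|\Omega|/(\delta n)$, the excess risk multiplied by
$\sqrt n$ is at most $\V/\sqrt{1-\delta}+2|\Omega|/(\delta B)+o(1)$. Let
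$B\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{lemma}[General classes]\label{lem:general}
$\limsup\sqrt n\,\Rexc_n\le\V$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,1)$ and an integer $k$. Split the sample into three parts,
with $k$, $q=\lceil\delta n\rceil\ge k$ and $n-k-q$ examples. Group the
hypotheses by their values on the inputs of the first part. There are at most
$M=|\Z|^k$ groups. In each group choose an ERM on the second part, and let
$\Hc_0$ be the set of chosen hypotheses.

Fix $h^\star\in\Hc$. Let $\hat u$ be the largest fraction of the second part on
which a member of the group of $h^\star$ differs from $h^\star$. These
hypotheses agree with $h^\star$ on the first part. So $\hat u$ is at most the
largest difference between the frequencies of an event $\{h\ne h^\star\}$,
$h\in\Hc$, in the two parts. Symmetrization and Lemma~\ref{lem:vc}(c), with
$u=1$ and $\lambda_i(z)=\mathbf 1\{z\ne h^\star(x_i)\}$, give
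$\E\hat u\le4C_\Hc/\sqrt k$. Now condition on the first part and apply the same
two tools to the loss differences within the group. By Jensen's inequality,
\[
\E\min_{h\in\Hc_0}\Er_P(h)-\Er_P(h^\star)
\le\frac{2C_\Hc}{\sqrt q}\,\E\,\hat u^{1/4}
\le\frac{C'_\Hc}{k^{1/8}\sqrt{\delta n}},
\]
where $C'_\Hc$ does not depend on $P$ or $h^\star$.

Choose one representative input for each pattern of values that $\Hc_0$ takes
on $\X$, and replace every input by its representative. This preserves the
risks of the members of $\Hc_0$ and gives a problem on a finite input space. Up
to renaming, that problem is described by a subset of $\Z^M$, so only finitely
many problems can occur. Lemma~\ref{lem:finite} therefore applies uniformly to
the third part of the sample, and
\[
\limsup_n\sqrt n\,\Rexc_n\le\frac{\V}{\sqrt{1-\delta}}+\frac{C'_\Hc}{k^{1/8}\sqrt\delta}.
\]
Let $k\to\infty$ and then $\delta\to0$.
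\end{proof}

Lemmas~\ref{lem:lower} and~\ref{lem:general} give the last limit in
Theorem~\ref{th:main}.

\section{Multilabel and ranking losses}\label{app:losses}

\subsection{Separating the loss from the class}\label{app:factor}

\textbf{Part 1 of Theorem~\ref{th:losses}.} Let $P$ be admissible, with input
masses $\pi_x$ and conditional label distributions $p_x$. Inputs of zero mass
do not affect \eqref{eq:W}. For each other input fix $z_x\in\Z_{p_x}$, and put
\[
T_x(z)=\sum_yG_P(x,y)\big(L(z,y)-L(z_x,y)\big),\qquad
T_x^*=\max_{z\in\Z_{p_x}}|T_x(z)| .
\]
The expectation in \eqref{eq:W} equals $\E\max_{h\in\Hc_P}\sum_xT_x(h(x))$. The
processes $T_x$ are independent and symmetric, so they may be multiplied by
independent signs $\sigma_x$. Given the $T_x$, the functions
$x\mapsto T_x(h(x))$, $h\in\Hc_P$, have envelope $T^*$. Their pseudo-dimension
is at most $d$, because thresholding $T_x$ defines a subset of $\Z$. The
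entropy bound for such classes and Dudley's integral
\cite[Thm.~2.6.7, Cor.~2.2.8]{vw} give
\[
\E_\sigma\max_{h\in\Hc_P}\sum_x\sigma_xT_x(h(x))
\le C\sqrt d\,\Big(\sum_x(T_x^*)^2\Big)^{1/2}.
\]
Since $T_x(z_x)=0$, we have $\E T_x^*\le2\sqrt{\pi_x}\,\w(L)$. By the Gaussian
Poincar\'e inequality,
\[
\operatorname{Var}T_x^*\le\max_{z\in\Z_{p_x}}\operatorname{Var}T_x(z)
\le\tfrac\pi2(\E T_x^*)^2 .
\]
Hence $\sum_x\E(T_x^*)^2\le C\,\w(L)^2$, and $\W\le C\,\w(L)\sqrt d<\infty$.

\textbf{Part 2.} Here $\Hc_P=\F_P$ is a product over the inputs. The
expectation in \eqref{eq:W} is thus at most
$\sum_x\sqrt{\pi_x}\,\w(L)\le\w(L)\sqrt d$. Equal masses and nearly maximizing
label distributions approach this bound.

For $\V$, take $\theta=\frac34G'$, where $G'$ is an independent copy of $G_P$.
Then $\E[\theta\mid\theta+G_P]$ has the law of $\frac9{20}G_P$, so
\[
\V(P,\theta)=\big(\tfrac34-\tfrac9{20}\big)\,\E\max_{h\in\Hc_P}\ip{G_P}{\ell_h}
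=0.3\,\E\max_{h\in\Hc_P}\ip{G_P}{\ell_h}.
\]
This $\theta$ is unbounded. However, using the Bayes rule for $\theta$
conditioned on $|\theta|\le B$ shows that
$\V(P,\theta)\le\V+\E[|\theta|\mathbf 1\{|\theta|>B\}]$. Let $B\to\infty$.

\textbf{Part 3.} Write $G_y=\sqrt{p(y)}\,g_y$. Centred terms that do not depend
on $z$ do not change an expected maximum. So, for each $p$, the expectation
defining $\w(L)$ is at most
\[
\max_z\|F_z\|\ \E\Big\|\sum_yG_yU_y\Big\|
\le\max_z\|F_z\|\Big(\sum_yp(y)\|U_y\|^2\Big)^{1/2}.
\]

\subsection{Analysis of the losses}

Subsets of $[m]$ are identified with vectors in $\{0,1\}^m$, and
$G_y=\sqrt{p(y)}\,g_y$ as above.

\paragraph{0-1 and block 0-1.} The optimal outputs are the most likely labels,
or blocks. If there are $j$ of them, each has the same probability
$\alpha\le1/j$, and the expected maximum is $e_j\sqrt\alpha$. The value
$\alpha=1/j$ is attainable. The ratios $e_j/\sqrt j$ for $j=2,\dots,6$ are
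$0.3989$, $0.4886$, $0.5147$, $0.5201$ and $0.5173$. They stay below $0.52$ for
$7\le j\le23$ by the tables in \cite{harter}, and for $j\ge24$ because
$e_j\le\sqrt{2\log j}$.

\paragraph{Hamming.} Here $L(z,y)=\frac1m\sum_j\mathbf 1\{z_j\ne y_j\}$, and
the maximum splits over the coordinates. A coordinate whose marginal is not
$1/2$ has one optimal value and contributes zero. Any other coordinate
contributes $1/m$ times the expected maximum of two independent $N(0,1/2)$
variables, which is $1/\sqrt{2\pi}$. Under the uniform distribution all
coordinates contribute.

\paragraph{F-score.} For $z\ne\emptyset$, the function
$\phi_z(j,t)=\sqrt2\,z_je^{-t|z|}$ is a unit vector in
$L^2([m]\times\R_+)$. Let $\phi_\emptyset$ be a further unit vector, orthogonal
to all of these. Then $\mathrm F(z,y)=\ip{\phi_z}{\phi_y}$, so $\w(L)\le1$ by
Part 3. If $p$ is uniform on $\{\emptyset,\{1\}\}$, both of these outputs are
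optimal, and they give $\w(L)\ge1/\sqrt{2\pi}$.

\paragraph{Prec@$k$.} The outputs are the $k$-subsets of $[m]$, and
$L(z,y)=1-|z\cap y|/k$. Put $\gamma_j=\sum_yG_y(\frac12-y_j)$, which is
$N(0,1/4)$. Up to a term that does not depend on $z$, the process is
$\frac1k\sum_{j\in z}\gamma_j$. By Jensen's inequality, for $\lambda>0$,
\[
\E\max_z\frac1k\sum_{j\in z}\gamma_j
\le\frac1\lambda\log\Big(\frac1k\sum_{j=1}^m\E e^{\lambda\gamma_j}\Big)
=\frac{\log(m/k)}\lambda+\frac\lambda8 .
\]
Optimizing over $\lambda$ gives the upper bound. For the lower bound, take
$\lfloor m/k\rfloor$ disjoint blocks of size $k$, and let $y$ be a union of
blocks, each included independently with probability $1/2$. Every block is an
optimal output, and the corresponding variables are independent $N(0,1/4)$.

\paragraph{Pairwise disagreement.} Let $m\ge2$ and $N(y)=|y|(m-|y|)$. For a
permutation $\sigma$,
\[
L(\sigma,y)=\frac1{N(y)}\sum_{j\ne l}\mathbf 1\{y_j<y_l\}\,\mathbf 1\{\sigma(j)>\sigma(l)\}.
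\]
Labels with $N(y)=0$ have zero loss and are left out of the sums below. Put
$c_j=\sum_yG_yy_j/N(y)$. The two orders of a pair $\{j,l\}$ contribute centred
amounts that differ by $c_l-c_j$. Sorting the $c_j$ selects the larger amount
for all pairs at once. The expected maximum over all permutations is therefore
\[
\frac12\sum_{j<l}\E|c_j-c_l|=\frac1{\sqrt{2\pi}}\sum_{j<l}s_{jl},\qquad
s_{jl}^2=\sum_yp(y)\frac{(y_j-y_l)^2}{N(y)^2}.
\]
We have $\sum_{j<l}s_{jl}^2=\sum_yp(y)/N(y)\le1/(m-1)$. The Cauchy--Schwarz
inequality gives $\sum_{j<l}s_{jl}\le\sqrt{m/2}$, so
$\w(L)\le\sqrt{m/(4\pi)}$. When $p$ is uniform on the singletons, all
permutations are optimal and both inequalities are equalities. \qed

\end{document}
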